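# The Exact Cost of Simulating Hyperedges in High-Dimensional Generalized Weisfeiler-Leman Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weisfeiler-Leman (WL) test extends to hypergraphs in two ways. The generalized test k-GWL colors k-tuples of vertices. Alternatively, ℓ-dimensional WL can be run on the star expansion, where tuples also contain hyperedges. We ask how large k must be for the first test to match the second, using the oblivious variant of both. In general no k suffices, even against color refinement. We show that the cost is controlled by the VC dimension d, however large the hyperedges are: for d ≥ 2 and ℓ ≥ 3, dimension (2ℓ−1)d suffices and ℓd can be necessary. The upper bound only requires interpolation degree at most d, which is a weaker condition. For that parameter we find the exact optimum: (2ℓ−2)d for ℓ ∈ {3,4}, and (2ℓ−1)d for ℓ ≥ 5. It follows that, on a class closed under sub-hypergraphs, some level of k-GWL subsumes color refinement if and only if the VC dimension is bounded.

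## 1. Introduction

Isomorphism tests are the usual yardstick for the expressivity of hypergraph neural networks (HNNs). Networks that alternate messages between vertices and hyperedges are bounded by the test 1-GWL (Huang & Yang, 2021; Feng et al., 2024), which is color refinement on the star expansion. Zhang et al. (2025) introduced the higher-dimensional tests k-GWL. These color only vertex tuples, and they read the input hyperedges just once, to initialize the colors.

In their Section 5.3, Zhang et al. compare this design with WL on the star expansion and exhibit a pair on which k-GWL wins. **The opposite comparison is left open: how many vertices in a tuple does it take to replace one hyperedge?** Listing the members of a hyperedge costs the rank, which may be as large as the hypergraph. Naming it by a recursive teaching set costs Θ(d²) vertices in the worst case, where d is the VC dimension.

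In this paper, we show that about 2d vertices suffice, because hyperedges need not be named at all. We store a function of a hyperedge through its moments of degree at most d, and show that k-GWL can compute with these moments (Theorem 5.1). Hard instances show that this simulation is exactly optimal in terms of the interpolation degree, and optimal within a factor of two in terms of the VC dimension (Theorem 5.2).

We then characterize the classes closed under sub-hypergraphs on which k-GWL subsumes 1-GWL (Theorem 5.3). We also obtain identification results that do not depend on the rank (Corollary 5.4).

## 2. Related Work

### 2.1. Expressivity of Hypergraph Tests

Böker (2019) characterized hypergraph color refinement by homomorphism counts. Scheidt & Schweikardt (2023) and Aivasiliotis et al. (2026) related logics and refinements that address whole hyperedges to generalized hypertree width. Jiang et al. (2026) used that width to grade HNNs. We know of no earlier rank-independent simulation of star-expansion WL by vertex tuples.

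The closest result is due to Cai & Young (2025): graphs with invertible adjacency matrices are isomorphic if they have equal homomorphism counts from all graphs of maximum degree three. There too, a nondegeneracy condition lets low-arity information replace high-arity information. Their patterns have unrestricted treewidth, whereas the width is what we determine.

### 2.2. VC Dimension and Earlier Techniques

Hu et al. (2017) proved that the recursive teaching dimension is O(d²). Recent preprints show that this is tight (arXiv:2612.20212; arXiv:2612.23478).

Several ingredients below are known.

- The interpolation degree is at most the VC dimension (Frankl & Pach, 1983; Smolensky, 1997).
- Counting logic can perform rational linear algebra (Holm, 2010), and WL can be analyzed by counting tensor indices (Geerts & Reutter, 2022).
- Recovering multiplication from moments is the idea behind flat extensions (Curto & Fialkow, 1996).
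- Our hard instances modify the construction of Cai, Fürer & Immerman (1992). We analyze them with havens (Seymour & Thomas, 1993; Dawar & Richerby, 2007).
- The even/odd pair in Section 5.3 is a classical null design, also used by Roberson (2022).

## 3. Preliminary on the WL and GWL Algorithms

A hypergraph $H=(V,\mathcal E,X)$ has a finite nonempty vertex set $V$, vertex labels $X$, and a finite multiset $\mathcal E$ of subsets of $V$, each of size at least two. Its *rank* is the largest hyperedge size. Sums over $\mathcal E$ count multiplicities, and functions on $\mathcal E$ agree on copies of a hyperedge.

Put $x_v(e)=1$ if $v\in e$ and $x_v(e)=0$ otherwise. For a tuple $\mathbf s$, put $x_{\mathbf s}=\prod_i x_{s_i}$. The *codegree* of $\mathbf s$ is $c(\mathbf s)=\sum_e x_{\mathbf s}(e)$. The *star expansion* $H^\star$ is the bipartite incidence graph, with vertices colored by their labels and all hyperedges given one further color.

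**k-GOWL**, the oblivious variant of k-GWL, first colors $\mathbf s\in V^k$ by the type of its induced sub-hypergraph. As in Section 4.1.1 and Appendix C of Zhang et al., this sub-hypergraph keeps the rows of the incidence matrix indexed by $\mathbf s$ and every column with at least two ones in those rows. By inclusion–exclusion, the type records the equalities among the entries, their labels, and the codegrees of all sets of at least two of these vertices.

Each round then appends, for every position $j$, the multiset of colors obtained by replacing $s_j$. Zhang et al. collect these multisets without their positions. For $k\ge3$ and $|V|\ge2$ nothing is lost, since $j$ is the only position whose equality with every other position varies within its multiset.

**ℓ-OWL\*** denotes the same refinement on ℓ-tuples of nodes of $H^\star$, started from colors, equalities and adjacencies. Thus 2-OWL\* is equivalent to 1-GWL. We write $A\preceq B$ if $B$ distinguishes every pair that $A$ does.

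A *k-system* between $H_1$ and $H_2$ is a nonempty family $\mathcal P$ of partial bijections $V_1\to V_2$, each with at most $k$ pairs, such that:

1. every $p\in\mathcal P$ preserves labels and the codegrees of sets of size at least two;
2. $\mathcal P$ is closed under restriction;
3. for each $p\in\mathcal P$ with $|p|<k$, there is a bijection $h:V_1\to V_2$ with $p\cup\{(v,h(v))\}\in\mathcal P$ for all $v$.

**Fact 3.1** (the bijective pebble game; Cai et al., 1992; Hella, 1996). *k-GOWL fails to distinguish two hypergraphs if and only if a k-system exists between them. The same holds for k-OWL on colored graphs, with partial isomorphisms in condition 1.*

**Fact 3.2** (Dvořák, 2010; with colors, Dawar et al., 2021). *ℓ-OWL fails to distinguish two colored graphs if and only if they receive equally many homomorphisms from every colored graph of treewidth at most $\ell-1$.*

**Definition 3.3.** The *interpolation degree* $\delta(H)$ is the least $d$ such that every real function on $\mathcal E$ is a polynomial of degree at most $d$ in the $x_v$. The *VC dimension* $\mathrm{VC}(H)$ is the largest size of a set $U\subseteq V$ that is *shattered*, meaning that every subset of $U$ has the form $e\cap U$.

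We have
$$\delta(H)\le \mathrm{VC}(H)\le \operatorname{rank}(H).\tag{1}$$
Indeed, if no hyperedge meets $U$ exactly in $A$, then $\prod_{v\in A}x_v\prod_{v\in U\setminus A}(1-x_v)=0$ on $\mathcal E$. This expresses $\prod_{v\in U}x_v$ through monomials of lower degree.

## 4. Simulating Hyperedges with Vertex Tuples

Throughout this section, $d\ge2$, $k\ge4d$, and $\mathcal P$ is a k-system between $H_1$ and $H_2$. We assume $\delta(H_1)\le d$ and assume nothing about $H_2$. The simulation answers three research questions.

**RQ1**: Which linear algebra can k-GOWL perform?

**RQ2**: Can it recover what is lost when singleton hyperedges are deleted from the initial colors?

**RQ3**: At what cost can it multiply functions of hyperedges?

### 4.1. Invariant Tensors (RQ1)

Adjoin a blank symbol $*$ to both vertex sets. Set $x_*=1$ and let every map fix $*$. A *word* is an element of $(V\cup\{*\})^d$. The functions $x_S$ for words $S$ are then the monomials of degree at most $d$.

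A *tensor* is a real function of a tuple of vertices or blanks, defined on both hypergraphs. It is *invariant* if its value at $\mathbf u$ in $H_1$ equals its value at $p(\mathbf u)$ in $H_2$ whenever $p\in\mathcal P$ is defined on $\mathbf u$. An invariant tensor without arguments has the same value on $H_1$ and $H_2$.

**Lemma 4.1.** *Pointwise operations and substitutions of variables or blanks preserve invariance. So does summing out an argument of a tensor with at most $k$ arguments. If a symmetric matrix indexed by words is invariant, so is its pseudoinverse.*

### 4.2. Recovering the Deleted Singletons (RQ2)

Condition 1 does not cover vertex degrees or the number of hyperedges. Refinement recovers both.

**Lemma 4.2.** *We have $\delta(H_2)\le d$, and the codegree $c$ is invariant in every arity.*

### 4.3. Moment Tensors (RQ3)

Let $f(\mathbf v,e_1,\dots,e_q)$ be a function of vertex and hyperedge variables, defined on both hypergraphs. Its *moment tensor* replaces each hyperedge by a word:
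$$\hat f(\mathbf v,S_1,\dots,S_q)=\sum_{e_1,\dots,e_q}f(\mathbf v,e_1,\dots,e_q)\prod_i x_{S_i}(e_i).$$
We call $f$ *visible* if $\hat f$ is invariant.

**Lemma 4.3.** *Let $f$ and $g$ be visible functions of at most $a$ and at most $b$ variables, where $a,b\ge2$.*

1. *If $ad\le k$, then $\sum_y f$ is visible for each variable $y$ of $f$.*
2. *If $(a+b)d\le k$, then $fg$ is visible.*
3. *If $b\ge3$ and $(a+b-1)d\le k$, then $\sum_y fg$ is visible for each common variable $y$.*

## 5. Theoretical Properties

We now state the results. The proofs, including those of the lemmas above, are in Appendix A.

### 5.1. The Exact Cost of the Simulation

Define
$$\kappa(\ell,d)=\begin{cases}(2\ell-2)d,&\ell\in\{3,4\},\\ (2\ell-1)d,&\ell\ge5.\end{cases}$$

**Theorem 5.1.** *Let $d\ge2$, $\ell\ge3$ and $k\ge\kappa(\ell,d)$. Suppose $\delta(H_1)\le d$, which holds in particular if $\mathrm{VC}(H_1)\le d$. If ℓ-OWL\* distinguishes $H_1$ from a hypergraph $H_2$, then so does k-GOWL.*

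**Theorem 5.2.** *For all $d\ge2$ and $\ell\ge3$, ℓ-OWL\* distinguishes*

*(a) two hypergraphs of interpolation degree at most $d$ that $(\kappa(\ell,d)-1)$-GOWL does not distinguish;*

*(b) two hypergraphs of rank $d$, and hence of VC dimension at most $d$, that $(\ell d-1)$-GOWL does not distinguish.*

Thus $\kappa(\ell,d)$ is the exact cost for interpolation degree $d$. For VC dimension $d$, the cost lies between $\ell d$ and $\kappa(\ell,d)$.

### 5.2. The Hard Instances

We start from a connected graph $\Gamma$ whose nodes are *ordinary* or *hidden*. The ordinary nodes form disjoint cliques, and no two hidden nodes are adjacent. The nodes are partitioned into *bundles*, each consisting of $d$ nodes of the same kind.

- For (a) with $\ell\ge5$, the hidden nodes are $[\ell]\times[d]$ and there are five cliques. Clique $t$ has a node $(t,b)$ for every hidden $b=(i,j)$ with $i\ne t$.
- For (a) with $\ell\in\{3,4\}$, the hidden nodes are $[\ell-1]\times[d]$ and there are three cliques. Clique $t$ has a node $(t,b)$ for every hidden $b$.
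- For (b), $\Gamma$ is a single clique of $\ell d$ ordinary nodes, split into $\ell$ bundles.

In (a), each $(t,b)$ is adjacent to $b$, and a bundle is obtained by varying $j$ with the other indices fixed.

Fix a charge $\tau:V(\Gamma)\to\mathbb F_2$, and let $E(u)$ be the set of edges at $u$. A *state* of $u$ is a vector $z\in\mathbb F_2^{E(u)}$ whose entries sum to $\tau(u)$. Write $z(A)=\sum_{\varepsilon\in A}z_\varepsilon$.

The vertices of the hypergraph $H(\tau)$ are divided into *cells*, each with its own label:

- each ordinary node $u$ gives a cell of vertices $(u,z)$, one per state $z$;
- each edge set $A$ that is a single edge, or a nonempty subset of $E(b)$ for a hidden $b$, gives a cell $\{(A,0),(A,1)\}$.

There are three kinds of hyperedges:

- a *link* $\{(u,z),(\{\varepsilon\},z_\varepsilon)\}$, for each ordinary $u$, state $z$ and $\varepsilon\in E(u)$;
- $\{(u,z_u):u\in\beta\}$, for each ordinary bundle $\beta$ and each choice of states;
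- $\{(A,z_b(A)):b\in\beta,\ \emptyset\ne A\subseteq E(b)\}$, for each hidden bundle $\beta$ and each choice of states.

The hard pair is $H(0)$ and $H(1_{r_0})$, where $1_{r_0}$ is the indicator of an ordinary node $r_0$. A hidden-bundle hyperedge reveals the states of $d$ nodes, while each of its vertices reveals only one parity.

### 5.3. Consequences for the GWL Hierarchy and k-HNNs

Take a set $N$ of $k+1$ vertices and two further vertices $w,w'$. Let $H_{\rm even}$ and $H_{\rm odd}$ have the hyperedges $A\cup\{w,w'\}$, where $A\subseteq N$ has even or odd size, respectively.

Any $k$ vertices miss a point of $N$, and toggling that point shows that their codegrees agree in the two hypergraphs. The restrictions of the identity therefore form a k-system. However, 1-GWL distinguishes the pair by hyperedge sizes.

Hence no level of k-GOWL subsumes 1-GWL on all hypergraphs. In particular, the relation 2-GOWL $\succ$ 1-GWL stated by Zhang et al. fails when 1-GWL means the two-stage refinement of the input hypergraph. This pair turns out to be the only obstruction.

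**Theorem 5.3.** *Let $\mathcal C$ be a class of unlabeled hypergraphs closed under deleting hyperedges and under induced sub-hypergraphs in the sense of Section 3. The following are equivalent.*

1. *$\mathcal C$ has bounded VC dimension.*
2. *For some integer $C$ and all $\ell\ge2$, ℓ-OWL\* $\preceq$ $C\ell$-GOWL on $\mathcal C$.*
3. *For some $k$, 1-GWL $\preceq$ k-GOWL on $\mathcal C$.*

Since Theorem 5.1 restricts only one of the two hypergraphs, it also transfers identification theorems.

**Corollary 5.4.** *18-GOWL distinguishes every hypergraph with a planar star expansion from every non-isomorphic hypergraph. For each $t$, some fixed level does the same for star expansions without a $K_t$ minor.*

The reverse simulation follows from standard arguments, and we include it for completeness.

**Proposition 5.5.** *For $k\ge2$, k-GOWL $\preceq$ (k+1)-OWL\*, but k-GOWL $\not\preceq$ k-OWL\*.*

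On hypergraphs of VC dimension at most $d$, the two hierarchies therefore interleave:
$$(\ell-1)\text{-GOWL}\ \preceq\ \ell\text{-OWL}^*\ \preceq\ \kappa(\ell,d)\text{-GOWL}.\tag{2}$$

Theorem 6.2 of Zhang et al. states that a tuple-based k-HNN with enough layers, and with injective aggregation, update and readout, matches k-GWL. By (2), its oblivious version with $k=4d$ separates every such pair that a network bounded by 1-GWL separates. We make no claim for the set-based local implementation.

## 6. Conclusion

We determined the exact dimension at which k-GOWL matches WL on the star expansion, for every interpolation degree $d\ge2$ and every $\ell\ge3$. For VC dimension $d$ the cost is $\Theta(\ell d)$, and the leading constant remains open between 1 and 2. We also leave open the exact values for $\ell=2$ or $d=1$, and the number of rounds the simulation needs.

## A. Proof

### A.1. The Lemmas of Section 4

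**Proof of Lemma 4.1.** Pointwise operations and substitutions clearly preserve invariance.

Let $t(\mathbf u,v)$ be invariant with at most $k$ arguments, and let $p\in\mathcal P$ be defined on $\mathbf u$. Restrict $p$ to the vertices of $\mathbf u$, of which there are fewer than $k$, and take $h$ from condition 3. Then
$$\sum_v t(\mathbf u,v)=\sum_v t(p(\mathbf u),h(v))=\sum_w t(p(\mathbf u),w).$$

Multiplying two matrices indexed by words uses $3d\le k$ arguments, so it preserves invariance. Let $M$ be symmetric and invariant. Choose one polynomial $q$ with $q(0)=0$ and $q(\lambda)=1/\lambda$ at every nonzero eigenvalue of $M$ on either hypergraph. Then $M^+=q(M)$ on both, so $M^+$ is invariant. □

**Proof of Lemma 4.2.** For a positive function $g$ on $\mathcal E$, put
$$c_g(\mathbf s)=\sum_e g(e)x_{\mathbf s}(e),\qquad G_g(S,T)=c_g(S,T).$$
Let $W(S,e)=x_S(e)$, with one column per distinct hyperedge. Then $G_g=WD_gW^\top$, where $D_g$ is diagonal and its entry at $e$ is $g(e)$ times the multiplicity of $e$.

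If $\delta(H)\le d$, the columns of $W$ are independent. Any matrix $M$ with independent columns satisfies $M^\top(MM^\top)^+M=I$. Taking $M=WD_g^{1/2}$ gives
$$W^\top G_g^+W=D_g^{-1}.\tag{3}$$

Let $\omega(e)=|e|(|e|-1)>0$. Then $c_\omega(\mathbf s)=\sum_{u\ne v}c(\mathbf s,u,v)$, with $u,v\in V$. Every codegree in this sum involves two distinct vertices, so condition 1 applies to it. Hence $c_\omega$ is invariant in arities up to $k-2$. Likewise, $c_{\omega^2}$ is invariant in arities up to $k-4$. Since $k\ge4d\ge2d+4$, the matrices $G_\omega$ and $G_{\omega^2}$ are invariant, and so are their pseudoinverses.

Let $L$ be the span of the $x_T$ over all words $T$. In the inner product $\sum_e\omega(e)f(e)g(e)$, the squared distance from $x_Sx_v$ to $L$ is
$$c_\omega(S,v)-\sum_{T,U}c_\omega(S,v,T)\,G_\omega^+(T,U)\,c_\omega(S,v,U).$$
This is invariant, because $2d+1\le k-2$ and $3d+1\le k$. Its sum over $S$ and $v$ is zero on $H_1$, hence zero on $H_2$.

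On $H_2$, therefore, $L$ is closed under multiplication by every $x_v$. As $L$ contains the constants, it contains every monomial and thus every function on $\mathcal E$. This proves $\delta(H_2)\le d$.

Now (3) holds on both hypergraphs and gives $G_1=G_\omega G_{\omega^2}^+G_\omega$. So $G_1$ is invariant. Its entries include the vertex degrees and $|\mathcal E|$, which are the only codegrees not covered by condition 1. □

**Proof of Lemma 4.3.** For part 1, if $y$ is a vertex variable, apply Lemma 4.1. If $y$ is a hyperedge variable, substitute the all-blank word for its word in $\hat f$.

Let $K=G_1^+$, which is invariant. For functions of one hyperedge, (3) gives
$$\sum_e f(e)g(e)=\sum_{S,T}\hat f(S)K(S,T)\hat g(T).\tag{4}$$
Define two operations on a word argument of a tensor $t$:
$$(Kt)(T)=\sum_S K(T,S)\,t(S),\qquad (\Delta t)(T,U)=\sum_S (Kt)(S)\,c(S,T,U).$$
Applying (4) to $g$ and $x_Tx_U$ shows that $(\Delta\hat g)(T,U)=\widehat{gx_U}(T)$. Applying it to $f$ and $gx_U$ then gives
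$$\widehat{fg}(U)=\sum_T (K\hat f)(T)\,(\Delta\hat g)(T,U).\tag{5}$$
The roles of $f$ and $g$ can be exchanged. By bilinearity, (4) and (5) apply separately to each common hyperedge variable of functions of several variables.

Call a word or a vertex variable a *slot*, so that a slot uses at most $d$ arguments. On a tensor with $j$ slots, $K$ uses $j+1$ slots and leaves $j$. The operation $\Delta$ uses $j+2$ slots and leaves $j+1$.

For part 2, suppose there are $q\le a$ common hyperedge variables. For the first, apply $\Delta$ to $\hat f$ and $K$ to $\hat g$. For the others, apply $K$ to $\hat f$ and $\Delta$ to $\hat g$. Perform all the operations $K$ first. Preparing $\hat f$ then uses at most $a+2$ slots, and preparing $\hat g$ uses at most $b+q$.

The final product in (5) uses two slots for each common hyperedge variable and one for each other variable. All these counts are at most $a+b$, so $\widehat{fg}$ is invariant.

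For part 3, treat the $q\le a-1$ common hyperedge variables other than $y$ as before. Sum out $y$ by (4) if it is a hyperedge variable, and directly otherwise. It occupies only one slot in the final product. The counts are now at most $a+2$, $b+\max\{q,1\}$ and $a+b-1$. Since $b\ge3$ and $a\ge2$, none exceeds $a+b-1$. □

### A.2. Theorem 5.1

*Proof.* Suppose that k-GOWL does not distinguish $H_1$ and $H_2$. Fix a k-system. Since $\kappa(\ell,d)\ge4d$, Section 4 applies.

By Fact 3.2, it suffices to show that $\hom(F,H_1^\star)=\hom(F,H_2^\star)$ for each colored graph $F$ of treewidth at most $\ell-1$. We may assume that every edge of $F$ joins a vertex-colored node to a hyperedge-colored node, as otherwise both counts vanish. Regard the nodes of $F$ as variables of the corresponding sorts.

Take a rooted tree decomposition with bags of size at most $\ell$, in which no bag is contained in its parent. For a bag $B$, let $F_B$ be the subgraph induced by $B$ and its descendants. Let $g_B$ count the homomorphisms from $F_B$ that extend a given assignment of the variables shared by $B$ and its parent. It has at most $\ell-1$ variables, and none at the root.

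The function $g_B$ is obtained by multiplying the following factors and summing out the unshared variables of $B$:

- a label indicator or the constant 1, for each variable of $B$;
- $x_v(e)$, for each edge of $F$ inside $B$;
- $g_C$, for each child $C$.

The first two kinds are visible by condition 1 and Lemma 4.2. The third kind is visible by induction. Every factor has at most $\ell-1$ variables. We show that $g_B$ is visible.

*Case $\ell\ge5$.* Multiply the factors one at a time, using Lemma 4.3(2) with $(a,b)=(\ell,\ell-1)$. Then sum, using Lemma 4.3(1).

*Case $\ell\in\{3,4\}$.* Here Lemma 4.3(2) applies with $a=b=\ell-1$, which suffices if $|B|<\ell$. Otherwise write $B=\{y_1,\dots,y_\ell\}$, with $y_\ell$ not shared with the parent. Every factor misses a variable of $B$. Group the factors into products $f_1,\dots,f_\ell$, where $f_i$ is a function of $B\setminus\{y_i\}$, padding with constant factors if needed.

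Each $f_i$ is visible, and so is $f_1f_2$. It follows that $\sum_{y_\ell}f_1\cdots f_{\ell-1}$ is visible. For $\ell=3$ this is Lemma 4.3(1), and for $\ell=4$ it is Lemma 4.3(3) with $(a,b)=(4,3)$. The sum has $\ell-1$ variables, so we may multiply it by $f_\ell$ and sum out the remaining unshared variables.

At the root, $g_B=\hom(F,H^\star)$ is an invariant tensor without arguments. The two counts are therefore equal. □

### A.3. Theorem 5.2

*Proof.* Let $k=\kappa(\ell,d)-1$ in (a) and $k=\ell d-1$ in (b). For $\xi\in\mathbb F_2^{E(\Gamma)}$, put $\partial\xi(u)=\xi(E(u))$.

**Step 1: The parameters.** In (b) the rank is $d$. In (a), we show that the indicator of each hyperedge has degree at most $d$.

A link, or a hyperedge of an ordinary bundle, is contained in no other hyperedge. Its indicator is thus the product of its at most $d$ variables $x_v$.

Now let $b$ lie in a hidden bundle $\beta$, and let $\emptyset\ne A\subseteq E(b)$. On the hyperedges of $\beta$,
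$$x_{(A,0)}-x_{(A,1)}=(-1)^{z_b(A)},\qquad x_{(A,0)}+x_{(A,1)}=1.$$
Both forms vanish on the hyperedges of other bundles. The right sides include all characters of $z_b$, so on bundle hyperedges the indicator of a given state of $b$ is linear. Multiplying over the $d$ nodes of $\beta$ gives the indicator of a given hyperedge of $\beta$, except possibly on links. Subtracting multiples of link indicators corrects those values.

**Step 2: ℓ-OWL\* distinguishes the pair.** Build a pattern $F$ with a hyperedge node $y_\beta$ for each bundle, and a vertex node $w_\varepsilon$ labeled $\{\varepsilon\}$ for each edge $\varepsilon$ of $\Gamma$. For each endpoint $u$ of $\varepsilon$, with $u\in\beta$, add the following:

- if $u$ is hidden, an edge from $w_\varepsilon$ to $y_\beta$;
- if $u$ is ordinary, a path from $w_\varepsilon$ through a new hyperedge node and then a new vertex node labeled $u$ to $y_\beta$.

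In a homomorphism to $H(\tau)^\star$, the labels of its neighbors force $y_\beta$ onto a hyperedge of bundle $\beta$. This selects a state for every node of $\Gamma$. The new hyperedge nodes are forced onto links. So both states at $\varepsilon$ agree with the bit $\xi_\varepsilon$ selected by $w_\varepsilon$, which means that $\partial\xi=\tau$.

This is impossible for $\tau=1_{r_0}$, since the entries of $\partial\xi$ sum to zero. For $\tau=0$, the zero states give a homomorphism.

The graph $F$ is a subdivision of the multigraph, possibly with loops, obtained by identifying each bundle of $\Gamma$ to one node. Subdivided edges and loops need only bags of size $3\le\ell$. It therefore suffices to decompose the graph of bundles with bags of size $\ell$.

In (b), one bag suffices. In (a), put all hidden bundles in a central bag. For each clique, attach a path of bags that starts from its $\ell-1$ adjacent hidden bundles. Along the path, repeatedly add one bundle of the clique and then drop its hidden neighbor. The last bag contains the whole clique, and no bag has size above $\ell$. Fact 3.2 now applies.

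**Step 3: A haven.** Identify each cell with its ordinary node $u$ or its edge set $A$. For a set $P$ of cells, call $\eta\in\mathbb F_2^{E(\Gamma)}$ *$P$-neutral* if it vanishes on $E(u)$ for all $u\in P$, and $\eta(A)=0$ for all $A\in P$.

For ordinary nodes, write $r\sim_P r'$ if some $P$-neutral $\eta$ has $\partial\eta=1_r+1_{r'}$. This is an equivalence relation, and each node of $P$ is alone in its class.

Fix an endpoint of every clique edge. Obtain $\bar P$ from $P$ by replacing each clique-edge cell by that endpoint. Call an ordinary node *free* if it is not in $\bar P$. The edge between two free nodes of one clique is $P$-neutral, so those nodes are equivalent. Call several cliques *joined* if each has a free node and all their free nodes are equivalent.

We claim that if $|P|\le k$, then more than half of the cliques are joined. In (b), the only clique has a free node, so the claim holds.

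In (a), let $n_b$ count the cells of $\bar P$ of the form $(t,b)$ or $A\subseteq E(b)$. Then $\sum_b n_b\le k$. Using the two-edge paths through $b$, we find the following.

- If $n_b=0$, all cliques adjacent to $b$ are joined.
- If the only cell counted is $(t,b)$, all adjacent cliques other than $t$ are joined.
- If the only cell counted is $A$, the cliques whose edges to $b$ lie in $A$ are joined. So are those whose edges to $b$ lie outside $A$.

For $\ell\in\{3,4\}$, there are $(\ell-1)d$ hidden nodes and $k<2(\ell-1)d$. Some $n_b$ is therefore at most one, and two of the three cliques are joined.

For $\ell\ge5$, suppose that no three cliques are joined. By the list above, every $n_b\ge1$. Moreover, if $n_{(i,j)}=1$, then $i\le5$ and the cliques $[5]\setminus\{i\}$ form two joined pairs.

Since $\sum_b n_b\le2\ell d-d-1$, at least $d+1$ hidden nodes have $n_b=1$. Two of them have different first coordinates $i\ne i'$. The pairing of $[5]\setminus\{i'\}$ joins clique $i$ to some clique $t$. The pairing of $[5]\setminus\{i\}$ joins $t$ to a third clique. This contradiction proves the claim.

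Let $R(P)$ be the $\sim_P$-class containing free nodes from a majority of the cliques. It is unique, since two majorities share a clique, and it contains no node of $P$. Removing cells preserves both equivalences and free nodes, so
$$P'\subseteq P\quad\Longrightarrow\quad R(P)\subseteq R(P').\tag{6}$$

**Step 4: A k-system.** For $\xi\in\mathbb F_2^{E(\Gamma)}$, define
$$\varphi_\xi(u,z)=(u,z+\xi|_{E(u)}),\qquad \varphi_\xi(A,i)=(A,i+\xi(A)).$$
This is an isomorphism $H(\tau)\to H(\tau+\partial\xi)$.

For a vertex set $U$ of $H(0)$, let $P(U)$ be the set of cells it meets. Let $\mathcal P$ consist of the maps $\varphi_\xi|_U$ such that $|U|\le k$ and
$$\partial\xi=1_{r_0}+1_r\quad\text{for some }r\in R(P(U)).$$
It is nonempty because $\Gamma$ is connected, and it is closed under restriction by (6).

For condition 1, note that $U$ avoids cell $r$ and that $\varphi_\xi$ maps $H(1_r)$ isomorphically to $H(1_{r_0})$. So it suffices to compare $H(0)$ and $H(1_r)$ outside cell $r$. They have the same vertices there, and the same hyperedges avoiding that cell. A link meeting the cell has only one vertex outside it. In the bundle of $r$, each choice of the other states occurs $2^{|E(r)|-1}$ times under either charge. Hence all codegrees of two or more vertices outside cell $r$ agree.

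For condition 3, let $|U|<k$ and $P=P(U)$. For each cell $C$, choose $r_C\in R(P\cup\{C\})$. By (6), $r_C\in R(P)$, so there is a $P$-neutral $\eta_C$ with $\partial\eta_C=1_r+1_{r_C}$. Define $h$ on $C$ to be $\varphi_{\xi+\eta_C}$.

Since $C$ is not the cell of $r_C$, this maps $C$ bijectively onto the corresponding cell of $H(1_{r_0})$. By neutrality, $\varphi_{\xi+\eta_C}$ agrees with $\varphi_\xi$ on $U$. For each $v\in C$, its restriction to $U\cup\{v\}$ is therefore the required extension in $\mathcal P$.

Thus $\mathcal P$ is a k-system, and Fact 3.1 completes the proof. □

### A.4. The Consequences

**Proof of Theorem 5.3.** Suppose the VC dimension is at most $d$, where we may take $d\ge2$. Theorem 5.1 gives statement 2 with $C=2d$. For $\ell=2$, use 2-OWL\* $\preceq$ 3-OWL\* and $\kappa(3,d)=4d$. Statement 3 is the case $\ell=2$ of statement 2.

Now suppose the VC dimension is unbounded, and fix $k$. Some member of $\mathcal C$ shatters $k+3$ vertices. The sub-hypergraph induced on them contains every subset of size at least two. Deleting hyperedges produces both $H_{\rm even}$ and $H_{\rm odd}$ from Section 5.3, so statement 3 fails. □

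**Proof of Corollary 5.4.** The test 4-OWL distinguishes every planar graph from all non-isomorphic graphs (Kiefer et al., 2019). For each $t$, some fixed level does so for graphs without a $K_t$ minor (Grohe, 2012). Both results extend to colored graphs by encoding colors with pendant leaves.

Suppose $H$ shatters four vertices. Choose a hyperedge meeting them in each of the six pairs, and one containing all four. These give a subdivision of $K_5$ in $H^\star$. A planar star expansion therefore forces $\mathrm{VC}(H)\le3$, and Theorem 5.1 applies with $\kappa(4,3)=18$.

Similarly, $t$ shattered vertices give a subdivision of $K_t$. Excluding a $K_t$ minor thus forces $\mathrm{VC}(H)<t$, and Theorem 5.1 applies again. □

**Proof of Proposition 5.5.** Take a (k+1)-system between two star expansions, and keep the maps defined on at most $k$ vertices and no hyperedges. The extension bijections preserve sorts and incidence with the mapped vertices. Hence these maps preserve codegrees and form a k-system.

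For the separation, take $K_{k,k}$ with a charge $\tau$. Form the graph on all node-state pairs, joining two states at adjacent nodes when they agree on the common edge. Over a connected base graph of treewidth at least $k$, k-OWL does not distinguish even from odd total charge (Dawar & Richerby, 2007; Neuen, 2024). The treewidth of $K_{k,k}$ is $k$.

Read the states on the left as vertices, labeled by their nodes, and the states on the right as hyperedges. Choose one vertex of each label. This assigns a bit to every edge of $K_{k,k}$ and satisfies all parity conditions on the left. The codegree of the chosen tuple is the number of satisfied conditions on the right. That number is congruent to $k+\sum_u\tau(u)$ modulo 2, so the initial colors of k-GOWL distinguish the two charges. □
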